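\documentclass[onecolumn]{article}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[a4paper, rmargin=2.5cm, lmargin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\mean}{mean}

\begin{document}

\title{Asymptotically Fuel-optimal Path-following for Weakly Perturbed Keplerian Ellipses without a Disturbance Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks how much fuel a spacecraft loses by following a Keplerian ellipse with no model of the disturbances. We treat the nonlinear two-body problem, with thrust and disturbance small compared with the central attraction, and with a thrust reserve. A closed-form on--off law is compared, over arbitrarily long horizons, with plans that know the whole disturbance in advance and keep a narrower error band. If the timing along the orbit is prescribed, the law matches the fuel of every such plan to leading order, for every bounded disturbance that is Lipschitz in the state. If the timing is free, there is one extra term, which measures how the secular drift depends on the orbital phase. In the worst case no causal law avoids a term of that order. Two further results need thrust above the disturbance bound. For nonresonant quasi-periodic disturbances and a slowly varying reference, the law attains the least asymptotic fuel among all controls whose error tends to zero. For a fixed ellipse, a randomized version matches the best constant phase chosen in hindsight, which no deterministic law can guarantee.
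\end{abstract}

\section{Introduction}

In orbit-keeping, the shape and orientation of the orbit often matter more than the instant at which each point is reached. Path-following regulates only this geometry, while reference tracking also imposes a timetable. Dropping the timetable can remove limitations on performance \cite{aguiar}. For a spacecraft, the performance that decides the length of a mission is fuel.

Negri and Prado \cite{np} derived an analytical sliding-mode law that follows a Keplerian path by regulating the angular momentum and eccentricity vectors. It needs only a bound on the disturbance, which suits poorly known small bodies. On the desired orbit, however, it cancels the whole disturbance, including the periodic part. Its authors therefore suggest letting the orbit vary within a band and correcting only secular effects, and they study such idle periods by simulation \cite{np2}. This raises a basic question. Can an analytical law that knows nothing about the environment spend as little as an optimal plan that knows everything?

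Earlier approaches answer parts of this question. Primer vector theory \cite{lawden}, averaging \cite{bp} and predictive control \cite{gall} address optimality when the forces are known. Lyapunov laws in the orbital elements \cite{ccm,kgt}, including the Q-law with its coasting rule \cite{petro}, are analytical, but the guarantees known to us concern stability and constraints. A minimum-fuel cycle is available for ground-track keeping, modelled as a double integrator under a constant disturbance \cite{leo}. We know of no earlier proof that a model-free feedback attains the optimal fuel in the perturbed two-body problem.

We use the error in the orbital elements, divided by a threshold, in place of the costate in Lawden's thrust rule. For weak perturbations and narrow bands, and with a thrust reserve, the answer depends on how much freedom of timing the competing plan has.
\begin{itemize}
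\item If the plan follows the same timetable as the law, in a narrower band, foresight saves nothing to leading order (Theorem \ref{th:timed}). The disturbance may depend on time arbitrarily.
\item If the plan chooses its own timing, foresight saves at most a multiple of the phase sensitivity of the disturbance (Theorem \ref{th:path}). No causal law improves this order in the worst case (Theorem \ref{th:lower}).
\item If the plan chooses one constant phase on a fixed ellipse, a randomized law matches it (Theorem \ref{th:random}). No deterministic law always does (Theorem \ref{th:lower}).
\end{itemize}
Theorem \ref{th:least} shows that the law attains the least asymptotic fuel for nonresonant quasi-periodic disturbances, such as those near a rotating asteroid. There the plan's band need not be narrower. Theorems \ref{th:least} to \ref{th:random} assume thrust above the disturbance bound.

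Several ideas come from other fields. Using a scaled error as a multiplier is the principle of the max-weight and drift-plus-penalty rules for queues \cite{te,neely}, and Neely compares such a rule with lookahead policies on arbitrary exogenous inputs. Our Lyapunov function, a squared distance to a second controlled motion, comes from the extremal shift method and its regularized form \cite{ks,ok}. Giving the causal law a wider band is resource augmentation \cite{st}. The difficulty specific to orbits is that the disturbance is not exogenous. Every burn can change the period, hence the future phase, hence the disturbance that is met.

Two analytical examples close the paper. Both concern an elongated asteroid under solar radiation pressure, one away from resonance and one at a resonance.

\section{Problem Statement}

The spacecraft obeys
\begin{equation}\label{eq:sys}
\dot r=v,\qquad \dot v=-\frac{\mu}{|r|^3}\,r+\ep\,[\,u+d(r,v,t)\,],\qquad 0\le t\le t_f,
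\end{equation}
where $\ep>0$ is small. We write the control $u$ and the disturbance $d$ in radial-transverse-normal (RTN) components. The control lies in a compact set $\mathcal U\subset\mathbb R^3$ containing $0$, and $U=\max_{\mathcal U}|u|$. The fuel and the scaled horizon are
\[
\Delta v=\ep\int_0^{t_f}|u|\,dt,\qquad T=\ep t_f .
\]
We always take $T\ge1$. Cancelling a disturbance of unit size costs $T$, so ``to leading order'' means up to a vanishing multiple of $T$.

\subsection{Two-body Problem Fundamentals}

The angular momentum and eccentricity vectors carry five independent integrals. As coordinates for them we use the equinoctial elements $x=(n,e_x,e_y,i_x,i_y)$, with the mean motion $n$ first. They cover all ellipses except the retrograde equatorial ones. With the mean longitude $\ell$, the Gauss equations \cite{battin} read
\begin{equation}\label{eq:gauss}
\dot x=\ep B(x,\ell)(u+d),\qquad \dot\ell=n+\ep\, b(x,\ell)\cdot(u+d),
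\end{equation}
where the $5\times3$ matrix $B$ and the vector $b$ are explicit, smooth and $2\pi$-periodic in $\ell$. These equations are exact. We put $g=Bd$ and write $\langle\cdot\rangle$ for the average over $\ell$.

The desired ellipse $x_d(t)$ stays in a compact set $\mathcal K$ of elements and satisfies $|\dot x_d|\le\ep W$. This covers orbit-keeping, precessing targets and prescribed slow transfers. A \emph{timetable} is a function $\ell_d$ with $\dot\ell_d=n_d$.

\begin{assumption}\label{as:d}
For elements in a fixed compact neighbourhood of $\mathcal K$, the disturbance satisfies $|d|\le D$, is $D_1$-Lipschitz in $(x,\ell)$, and is measurable in $t$.
\end{assumption}

\begin{proposition}\label{pr:c0}
The minimum $c_0$ of $\langle|B(y,\cdot)\T\nu|\rangle$ over $y\in\mathcal K$ and $|\nu|=1$ is positive.
\end{proposition}

\begin{proof}
Otherwise some first integral $F=\nu\cdot x(r,v)$ has $\nabla_vF=0$ along an ellipse. Differentiating $v\cdot\nabla_rF-\mu|r|^{-3}r\cdot\nabla_vF=0$ in $v$ gives $\nabla_rF=-\frac{d}{dt}\nabla_vF$ along Keplerian motion. Hence $dF=0$ on that ellipse. This is impossible, because $(x,\ell)$ are coordinates.
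\end{proof}

The thrusters enter through three functions:
\[
s(q)=\max_{u\in\mathcal U}q\cdot u,\qquad
\Gamma(q)=\max_{u\in\mathcal U}\,(q\cdot u-|u|),\qquad
H(y,p)=\langle\Gamma(B(y,\cdot)\T p)\rangle .
\]
Both $s$ and $\Gamma$ are nonnegative and $U$-Lipschitz, and $\Gamma\ge s-U$.

\begin{assumption}\label{as:u}
$\langle s(B(y,\cdot)\T\nu)\rangle>0$ for all $y\in\mathcal K$ and $|\nu|=1$.
\end{assumption}

By Proposition \ref{pr:c0}, this holds if $0$ is interior to $\mathcal U$. Near circular orbits it also holds with only two-sided transverse and normal thrusters, as Eq.~\eqref{eq:circ} below shows.

Assumptions \ref{as:d} and \ref{as:u} hold throughout. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\mu$, $\mathcal K$ and its neighbourhood, $\mathcal U$, $D$, $D_1$, $W$, and the reserve $\sigma$ defined next. They never depend on $T$ or on the particular disturbance.

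\subsection{Plans and Secular Drift}

A \emph{$\rho$-plan} is any solution $(x^*,\ell^*,u^*)$ of Eq.~\eqref{eq:gauss}, in the same field $d$, with $u^*\in\mathcal U$ and $|x^*-x_d|\le\rho$ on $[0,t_f]$. It may be computed with full knowledge of $d$. Its fuel is $\Delta v^*$, and $B^*$, $g^*$ are evaluated along it. The plan is \emph{timed} if also $|\ell^*-\ell_d|\le\rho$. It has \emph{reserve} $\sigma\in(0,1)$ if $u^*\in(1-\sigma)\mathcal U$.

Fix an integer $M\ge1$ and divide time into \emph{windows} of $M$ revolutions:
\[
t_0=0,\qquad y_j=x_d(t_j),\qquad n_j=n_d(t_j),\qquad t_{j+1}=t_j+2\pi M/n_j .
\]
Write $\mean_j$ for the time average over window $j$. The secular drift at phase $\phi$ and its \emph{phase sensitivity} are
\begin{equation}
f_j(\phi)=\mean_j\, g\big(y_j,\phi+n_j(t-t_j),t\big),\qquad
\kappa_j=\max_{\phi,\phi'}|f_j(\phi)-f_j(\phi')| .
\end{equation}
Let $\bar\kappa=t_f^{-1}\sum_j(t_{j+1}-t_j)\kappa_j$, summed over the complete windows. If $d$ does not depend on time, every $\kappa_j$ is zero.

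Suppose that a trajectory satisfies $|x-x_d|\le\zeta$ on window $j$, with $M\ep\le\zeta$. By Eq.~\eqref{eq:gauss}, it stays within $CM\zeta$ of the Keplerian motion $(y_j,\ell(t_j)+n_j(t-t_j))$. Therefore, for any constant $z\in\mathbb R^5$ and for $F=|\cdot|$, $s$ or $\Gamma$,
\begin{equation}\label{eq:avg}
\begin{aligned}
\mean_j g&=f_j(\ell(t_j))+O(M\zeta),\\
\mean_j F(B\T z)&=\langle F(B(y_j,\cdot)\T z)\rangle+O(M\zeta|z|).
\end{aligned}
\end{equation}

\section{Main Results}

Choose a threshold $\delta>0$. The \emph{path-following law} uses
\begin{equation}\label{eq:P}
p=-\frac{x-x_d}{\delta}.
\end{equation}
The \emph{timed law} also uses the phase error $\varphi=\ell-\ell_d$:
\begin{equation}\label{eq:T}
p=-\frac1\delta A^{-1}\big(x-x_d+\sqrt\ep\,\varphi\,\mathsf e_1\big),\qquad
A=\operatorname{diag}(\sqrt\ep,1,1,1,1),
\end{equation}
where $\mathsf e_1$ is the first coordinate vector. For Eq.~\eqref{eq:P} we put $A=I$. Correcting the phase through the mean motion is standard, see \cite{kgt}. The two factors $\sqrt\ep$ are what will make this correction free to leading order.

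In both laws the primer vector is $q=B(x,\ell)\T p$, and the control is any $u\in\mathcal U$ with
\begin{equation}\label{eq:law}
q\cdot u-|u|\ge\Gamma(q)-\eta ,
\end{equation}
where $\eta\in[0,1]$ is an implementation error. If $\mathcal U$ is a ball centred at $0$ and $\eta=0$, this is
\begin{equation}\label{eq:onoff}
u=\begin{cases}Uq/|q|,&|q|>1,\\ 0,&|q|<1,\end{cases}
\end{equation}
with any throttle along $q$ when $|q|=1$. Neither law contains $d$, $D$, $M$ or $T$.

The spacecraft starts at $x(0)=x_d(0)$, and with $\varphi(0)=0$ for the timed law. For convex $\mathcal U$ and $\eta=0$, the closed loop is an upper semicontinuous differential inclusion with compact convex values, so it has solutions. For $\eta>0$, fast sample-and-hold gives solutions. The results hold for every solution.

The following optional assumption is the analogue of the gain condition in \cite{np}.

\begin{assumption}\label{as:R}
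$\mathcal U$ is the ball $|u|\le U$ with $U>D$, and $W<c_0(U-D)$.
\end{assumption}

All the upper bounds rest on the next proposition.

\begin{proposition}\label{pr:main}
Let $M\ep\le\delta A_{11}$. Consider a closed-loop solution that stays in the neighbourhood of $\mathcal K$ on $[0,t']$. Suppose that an absolutely continuous $p^*$ and a measurable $w$ satisfy
\begin{equation}\label{eq:w}
\delta A(\dot p-\dot p^*)=-\ep(Bu-w),\qquad |p^*|\le K,\qquad |w|\le K .
\end{equation}
Put $V=\frac\delta2(p-p^*)\T A(p-p^*)$. The following hold, with constants that also depend on $K$.

(i) Almost everywhere,
\begin{equation}\label{eq:V}
\dot V/\ep+|u|\le p\cdot w-\Gamma(B\T p)+\eta+C|p^*| .
\end{equation}

(ii) Suppose that, on every complete window and for every unit vector $\nu$,
\begin{equation}\label{eq:margin}
\mean_j\,[\,s(B\T\nu)-\nu\cdot w\,]\ge1/K .
\end{equation}
Then $|p|\le C$ on $[0,t']$.
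\end{proposition}

\begin{proof}
Let $\tilde p=p-p^*$. Then $\dot V=-\ep\,\tilde p\cdot(Bu-w)$, and Eq.~\eqref{eq:law} gives (i).

For (ii), note that $\tilde p$ varies by at most $CM\ep/(\delta A_{11})\le C$ on a window. It suffices to bound it at the times $t_j$. Equation \eqref{eq:law} implies $q\cdot u\ge s(q)-U-1$. So, if a constant vector $z$ satisfies $|p-z|\le R$ on window $j$, then $z\cdot Bu\ge s(B\T z)-C(1+R)$ there. By Eq.~\eqref{eq:margin},
\begin{equation}\label{eq:z}
\mean_j\,z\cdot(Bu-w)\ge|z|/K-C(1+R).
\end{equation}

First take $z=\tilde p(t_j)$, for which $R\le C$ and $|\tilde p-z|\le C$. Equation \eqref{eq:z} gives a constant $R_1$ such that $V(t_{j+1})\le V(t_j)$ whenever $|\tilde p(t_j)|\ge R_1$. In the other case, $V(t_{j+1})\le\delta(R_1+C)^2/2$. Since $V(0)\le\delta K^2/2$, induction gives $V(t_j)\le C\delta$. This bounds the last four components of $\tilde p$.

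Now take $z=\tilde p_1(t_j)\mathsf e_1$. By the previous step, again $R\le C$. Equations \eqref{eq:w} and \eqref{eq:z} give a constant $R_2$ such that, whenever $|\tilde p_1(t_j)|\ge R_2$, the increment of $\tilde p_1$ over the window has the sign opposite to $\tilde p_1(t_j)$. The increments are bounded, so $\tilde p_1$ is bounded.
\end{proof}

To apply the proposition, put $P(t)=1+\max_{[0,t]}|p|$. The path-following law has $|x-x_d|\le\delta P$. For the timed law, Eqs.~\eqref{eq:gauss} and \eqref{eq:T} give
\[
n-n_d=-\sqrt\ep\,(\varphi+\delta p_1),\qquad
\dot\varphi=-\sqrt\ep\,(\varphi+\delta p_1)+O(\ep).
\]
The second equation is stable and linear in $\varphi$. Hence, if $\ep\le\delta^2$,
\begin{equation}\label{eq:phi}
|x-x_d|+|\varphi|+|\dot\varphi|/\sqrt\ep\le C\delta P .
\end{equation}
We will check Eqs.~\eqref{eq:w} and \eqref{eq:margin} only on the maximal interval where $M\delta P\le c'$, for a small constant $c'$. This is enough. Part (ii) gives $P\le C$ there, so the interval is all of $[0,t_f]$ once $M\delta<c'/C$.

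\begin{proposition}\label{pr:robust}
Let Assumption \ref{as:R} hold, with $\delta\le c$ and $\ep\le\delta A_{11}$. For either law and every disturbance, $|p|\le C$ and $|x-x_d|\le C\delta$. For the timed law, also $|\varphi|\le C\delta$. Moreover,
\begin{equation}\label{eq:robust}
\Delta v\le\ep\int_0^{t_f}\big[\,p\cdot(\dot x_d/\ep-g)-\Gamma(B\T p)\,\big]dt+CT(\eta+\delta).
\end{equation}
\end{proposition}

\begin{proof}
Take $M=1$ and $p^*=0$. Equation \eqref{eq:w} holds with $w=\dot x_d/\ep-Bd$, to which the timed law adds $-\dot\varphi\,\mathsf e_1/\sqrt\ep=O(\delta P)$. For a unit vector $\nu$,
\[
s(B\T\nu)-\nu\cdot w\ge(U-D)|B\T\nu|-W-C\delta P .
\]
By Eq.~\eqref{eq:avg}, its window mean is at least $c_0(U-D)-W-C\delta P$. This gives Eq.~\eqref{eq:margin}, so $P\le C$. Integrating Eq.~\eqref{eq:V}, with $V(0)=0$, gives Eq.~\eqref{eq:robust}.
\end{proof}

We can now compare the path-following law with plans whose timing is entirely free.

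\begin{theorem}\label{th:path}
Let $\rho\le\delta$, $M\ep\le\delta$ and $M\delta\le c$. Suppose that either
\begin{itemize}
\item[(a)] Assumption \ref{as:R} holds, or
\item[(b)] some $\rho$-plan has reserve $\sigma$, and $\max_j\kappa_j\le c$.
\end{itemize}
Then the path-following law keeps $|x-x_d|\le C\delta$ on $[0,t_f]$. For every $\rho$-plan,
\begin{equation}\label{eq:th1}
\Delta v\le\Delta v^*+CT\Big(\bar\kappa+\eta+M\delta+\frac{\rho+M\ep}{\delta}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Given a plan, put $p^*=-(x^*-x_d)/\delta$. Then $|p^*|\le\rho/\delta\le1$, and Eq.~\eqref{eq:w} holds with
\[
w=B^*u^*+g^*-g .
\]

In case (a), $|p|\le C$ by Proposition \ref{pr:robust}. In case (b), use the plan with reserve, for which $\nu\cdot B^*u^*\le(1-\sigma)s(B^{*\mathrm T}\nu)$. Applying Eq.~\eqref{eq:avg} to both trajectories,
\[
\mean_j\,[\,s(B\T\nu)-\nu\cdot w\,]\ge\sigma\langle s(B(y_j,\cdot)\T\nu)\rangle-\kappa_j-CM\delta P .
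\]
Assumption \ref{as:u} and compactness give Eq.~\eqref{eq:margin}. So $|p|\le C$ in this case too.

Now take any $\rho$-plan. Since $p\cdot B^*u^*\le|u^*|+\Gamma(B^{*\mathrm T}p)$, Eq.~\eqref{eq:V} gives
\[
\dot V/\ep+|u|-|u^*|\le\Gamma(B^{*\mathrm T}p)-\Gamma(B\T p)+p\cdot(g^*-g)+\eta+C\rho/\delta .
\]
On window $j$, replace $p$ by $p(t_j)$ on the right, with an error $O(M\ep/\delta)$. The two trajectories may have unrelated phases. Even so, Eq.~\eqref{eq:avg} shows that both $\Gamma$ terms have mean $H(y_j,p(t_j))+O(M\delta)$. The mean of $g^*-g$ has norm at most $\kappa_j+CM\delta$. Sum over the windows. The initial value $V(0)\le C\delta$ and the contribution $CM\ep$ of the incomplete window are absorbed because $T\ge1$.
\end{proof}

\begin{remark}
For any time-independent disturbance, take $M=1$, $\eta=0$, $\ep\le\rho$ and $\delta=\sqrt\rho$. The excess over the best $\rho$-plan is then at most $CT\sqrt\rho$. In case (b) the thrust may be much smaller than the disturbance. It only has to exceed, by a fixed fraction, the thrust that some plan needs.
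\end{remark}

When the law and the plan share a timetable, the phase sensitivity disappears from both the hypothesis and the bound.

\begin{theorem}\label{th:timed}
Let $\ep\le\rho\le\delta^2$ and $\delta\le c$. Suppose that Assumption \ref{as:R} holds, or that some timed $\rho$-plan has reserve $\sigma$. Then the timed law keeps $|x-x_d|+|\ell-\ell_d|\le C\delta$ on $[0,t_f]$. For every timed $\rho$-plan,
\begin{equation}
\Delta v\le\Delta v^*+CT\Big(\eta+\delta+\frac{\sqrt\rho}{\delta}\Big).
\end{equation}
In particular, $\delta=\rho^{1/4}$ and $\eta=0$ give an excess of at most $CT\rho^{1/4}$.
\end{theorem}

\begin{proof}
For later use we allow a constant offset $\phi_0$, and assume that $\varphi^*=\ell^*-\ell_d-\phi_0$ satisfies $|\varphi^*|\le\rho$. The theorem is the case $\phi_0=0$.

We first show that the plan must hold its mean motion tightly. We have $\dot\varphi^*=n^*-n_d+O(\ep)$, and $n^*-n_d$ is $C\ep$-Lipschitz. Integrate over an interval of length $\theta=\sqrt{\rho/\ep}\le t_f$ that contains $t$:
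\[
\theta\,|n^*(t)-n_d(t)|\le2\rho+C\ep\theta^2+C\ep\theta\le C\rho .
\]
Thus $|n^*-n_d|+|\dot\varphi^*|\le C\sqrt{\ep\rho}$. Define $p^*$ by Eq.~\eqref{eq:T}, with $(x^*,\varphi^*)$ in place of $(x,\varphi)$. It follows that $|p^*|\le C\sqrt\rho/\delta\le C$.

By Eq.~\eqref{eq:phi}, the two trajectories are within $C\delta P+|\phi_0|$ of each other in all six coordinates. Hence Eq.~\eqref{eq:w} holds with
\[
w=B^*u^*+g^*-g-\frac{\dot\varphi-\dot\varphi^*}{\sqrt\ep}\,\mathsf e_1
=Bu^*+O(\delta P+|\phi_0|).
\]
For a plan with reserve and $\phi_0=0$, this gives $s(B\T\nu)-\nu\cdot w\ge\sigma s(B\T\nu)-C\delta P$. Equation \eqref{eq:avg} with $M=1$ and Assumption \ref{as:u} then give Eq.~\eqref{eq:margin}, so $|p|\le C$. Under Assumption \ref{as:R}, the same bound comes from Proposition \ref{pr:robust}. Equation \eqref{eq:phi} gives the stated band.

For any timed plan, $p\cdot Bu^*-\Gamma(B\T p)\le|u^*|$. Integrate Eq.~\eqref{eq:V} over an interval $[t',t'']$ and use $0\le V\le C\delta$:
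\begin{equation}\label{eq:local}
\ep\int_{t'}^{t''}(|u|-|u^*|)\,dt\le C\delta+C\ep(t''-t')\Big(\eta+\delta+\frac{\sqrt\rho}{\delta}+|\phi_0|\Big).
\end{equation}
The interval $[0,t_f]$ gives the theorem.
\end{proof}

\begin{remark}
If the thrust is chosen optimally for an estimate $\hat q$, then Eq.~\eqref{eq:law} holds with $\eta=2U\sup|\hat q-q|$, provided this is at most $1$. Navigation errors, sampling and hysteresis therefore enter the bounds only through the error they cause in the primer vector.
\end{remark}

Theorems \ref{th:path} and \ref{th:timed} give a small excess only when the plan's band is narrower than the law's. That restriction can be removed for the usual models of a rotating body. Suppose that
\begin{equation}\label{eq:qp}
d=d_0(r,v,\omega t,\ep t),\qquad x_d(t)=\gamma(\ep t).
\end{equation}
Here $d_0$ is continuous and $2\pi$-periodic in each of the angles $\omega t$. The frequencies $\omega$ are rationally independent and unknown to the law. A mean motion $n$ is \emph{resonant} if $k_0n+k\cdot\omega=0$ for some integers with $k_0\ne0$.

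Let $\bar f(\tau)$ be the average of $Bd_0$ over $\ell$ and the angles, at the ellipse $\gamma(\tau)$ and slow time $\tau$. The usual averaged cost is
\begin{equation}
J=\int_0^TL\big(\gamma,\gamma'-\bar f\big)\,d\tau,\qquad
L(y,w)=\sup_p\,[\,p\cdot w-H(y,p)\,].
\end{equation}

\begin{theorem}\label{th:least}
Let Assumption \ref{as:R} and Eq.~\eqref{eq:qp} hold. Fix $T$, $\gamma$, $\omega$ and $d_0$, take $\eta=0$, and let $\ep\to0$.

(a) Suppose that the mean motion of $\gamma(\tau)$ is nonresonant for almost every $\tau$. Then every family of $\rho$-plans with $\rho\to0$ has $\liminf\Delta v^*\ge J$. Both the path-following law with $\delta=\ep^{1/2}$ and the timed law with $\delta=\ep^{1/4}$ have $\Delta v\to J$.

(b) Suppose that $\gamma$ is constant, resonant or not, that $d_0$ does not depend on $\tau$, and that $\ell_d=\phi+n_dt$ with $\phi$ fixed. Redefine $\bar f$ as the time average of $g$ along $(\gamma,\ell_d)$. Then the conclusions of (a) hold for timed plans and for the timed law.
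\end{theorem}

\begin{proof}
(a) Freeze $\tau$ and average $Bd_0$ over $M$ Keplerian revolutions on $\gamma(\tau)$. Let $\alpha_M(\tau)$ be the largest distance of this average from $\bar f(\tau)$, over all initial values of $\ell$ and of the angles. The functions $\alpha_M$ are continuous and uniformly bounded. At nonresonant $\tau$ they tend to zero: this is immediate for trigonometric polynomials and follows in general by uniform approximation. Hence $a_M=\int_0^T\alpha_M\,d\tau\to0$.

Fix $M$. Along any family with $\sup|x-x_d|\to0$, Eq.~\eqref{eq:avg} gives, uniformly in $j$,
\begin{equation}\label{eq:weyl}
|\mean_jg-\bar f(\ep t_j)|\le\alpha_M(\ep t_j)+o(1).
\end{equation}
For either law, $|p|\le C$ and $p$ varies by $o(1)$ on a window. Let $\bar p(\tau)$ equal $p(t_j)$ on window $j$. Equations \eqref{eq:robust}, \eqref{eq:avg} and \eqref{eq:weyl} give
\[
\Delta v\le\int_0^T[\,\bar p\cdot(\gamma'-\bar f)-H(\gamma,\bar p)\,]\,d\tau+Ca_M+o(1)\le J+Ca_M+o(1).
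\]
Letting $M\to\infty$ shows that $\limsup\Delta v\le J$.

For the lower bound, take any $C^1$ function $z(\tau)$ with values in $\mathbb R^5$. Every plan satisfies
\[
|u^*|\ge z\cdot(\dot x^*/\ep-g^*)-\Gamma(B^{*\mathrm T}z).
\]
Integration by parts shows that $\int z\cdot\dot x^*dt\to\int z\cdot\gamma'd\tau$. Apply Eqs.~\eqref{eq:avg} and \eqref{eq:weyl} to the other terms, and then let $M\to\infty$:
\[
\liminf\Delta v^*\ge\int_0^T[\,z\cdot(\gamma'-\bar f)-H(\gamma,z)\,]\,d\tau .
\]
The integrand is uniformly Lipschitz in $z$, so the inequality extends to bounded measurable $z$. Take a dense sequence in $\mathbb R^5$ that starts at $0$, and let $z(\tau)$ be the best of its first $k$ points. Monotone convergence as $k\to\infty$ gives the bound $J$. The closed-loop trajectories are themselves plans with $\rho\to0$, so $\Delta v\to J$.

(b) Along the reference, $g$ is quasi-periodic. Its window means therefore tend to $\bar f$ as $M\to\infty$, uniformly in the starting time. Timed trajectories approach the reference in all six coordinates. So Eq.~\eqref{eq:weyl} holds with constants $\alpha_M\to0$, and the rest is unchanged.
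\end{proof}

\begin{remark}
Under the hypotheses of part (a), path-following and reference tracking have the same least fuel to leading order. In this regime, a leading-order saving from free timing requires the reference to dwell on a resonance.
\end{remark}

We next show that the term $\bar\kappa$ in Eq.~\eqref{eq:th1} is unavoidable. For the last two theorems, the desired ellipse is a fixed interior point $y$ of $\mathcal K$, with mean motion $n_y$. Assumption \ref{as:R} holds, with $D$, $D_1$ and $W$ positive.

A \emph{slot} is a timetable $\phi+n_yt$ with $\phi$ constant. A reference can move from one slot to any other in a time $\theta$: give $n_d-n_y$ a triangular profile, with slopes of size at most $4\pi/\theta^2$. We call this a \emph{shift}.

A \emph{causal law} chooses its thrust from the past states, and possibly from random numbers independent of $d$. It may know everything except $d$. We require it to determine one trajectory for each disturbance and each draw.

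\begin{theorem}\label{th:lower}
For every $Z\ge1$ there is $c_Z>0$ with the following property. Let $0<\kappa\le c_Z$ and $\delta\le c_Z\kappa$, and let $\ep$ be small enough, depending on $Z$ and $\kappa$. Consider a causal law that starts on $y$ and keeps $|x-y|\le\delta$ for every disturbance allowed by Assumption \ref{as:d}.

(a) There are a disturbance with all $\kappa_j\le\kappa$, and a $C\ep^{1/4}$-plan from the same initial state, such that
\begin{equation}\label{eq:lower}
\E\,\Delta v\ge Z\,\Delta v^*+c_Z\,\kappa T .
\end{equation}

(b) If the law is deterministic, there is a disturbance with all $\kappa_j\le\kappa$ for which Eq.~\eqref{eq:lower} holds with a plan that stays exactly on $y$ and in one slot.
\end{theorem}

\begin{proof}
We use drags $d=-\beta\chi\,v/|v|$ with $0\le\chi\le1$. Here $\beta=c\kappa$, with $c$ chosen so that every $\kappa_j\le\kappa$. The orbital energy changes at the rate $\ep(v\cdot u-|v||d|)$, and its total change is $O(\delta)$. Therefore
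\begin{equation}\label{eq:energy}
\ep\int_0^{t_f}|d|\,dt\le C(\Delta v+\delta).
\end{equation}
Let $a\in(0,1)$ be a small number, to be chosen in terms of $Z$.

(a) Put $\lambda=(\ep\beta)^{-1/2}$ and $\phi=\ell-n_yt$. Alternate calm intervals of length $\lambda/a^2$ with active intervals of length $a\lambda$, starting with a calm one. On calm intervals, $\chi=0$. On the $i$-th active interval, $\chi=(1+\xi_i\cos\phi)/2$, where the $\xi_i$ are independent fair signs.

Let that interval begin at $t_i'$, and let $F_i$ be the fuel spent on it. The extrapolated phase
\[
\bar\phi(t)=\phi(t_i')+(n(t_i')-n_y)(t-t_i')
\]
is independent of $\xi_i$. On the interval, Eq.~\eqref{eq:gauss} gives
\[
|\phi-\bar\phi|\le Ca\lambda\,(F_i+\ep\beta a\lambda+\ep)
=C\big(a\lambda F_i+a^2+a\sqrt{\ep/\beta}\big).
\]
With $\bar\phi$ in place of $\phi$, the expectation of $\chi$ would be $1/2$. Since $\ep\beta a\lambda=a/\lambda$, for small $a$ and $\ep\le\beta$ we obtain
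\[
\E\Big[\ep\int_{t_i'}^{t_i'+a\lambda}|d|\,dt\Big]\ge\frac{a}{4\lambda}-Ca^2\,\E F_i .
\]
For small $\ep$ there are at least $a^2t_f/(4\lambda)$ complete active intervals. Summing, and using Eq.~\eqref{eq:energy} and $t_f/\lambda^2=\beta T$,
\begin{equation}\label{eq:online}
\E\,\Delta v\ge c\,a^3\beta T-C\delta .
\end{equation}
Fix a sign sequence for which this holds with the expectation taken only over the law's random numbers.

A plan knows the signs. In each calm interval, shift a reference to the slot where the next $\chi$ vanishes. This reference has $|\dot x_d|\le4\pi a^4\beta\ep\le\ep W$ and $|x_d-y|\le C\sqrt\ep$. Follow it with the timed law, with threshold $\ep^{1/4}$ and $\eta=0$. By Proposition \ref{pr:robust}, the result is a $C\ep^{1/4}$-plan for $y$, and $|g|\le C\ep^{1/4}$ along it. Since $\Gamma\ge0$, Eq.~\eqref{eq:robust} gives
\[
\Delta v^*\le CT(a^4\beta+\ep^{1/4}).
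\]
The constants here and in Eq.~\eqref{eq:online} do not depend on $a$. Choosing $a$, then $c_Z$, then $\ep$ small proves Eq.~\eqref{eq:lower}.

(b) Let $\ell_0(t)$ be the longitude that the law produces when $\chi\equiv1$. Now take
\[
\chi=\max\{0,\,1-\operatorname{dist}(\ell,\ell_0(t))/a\},
\]
with the distance measured on the circle. Assumption \ref{as:d} holds if $\beta\le ca$. The field is unchanged along the former trajectory, so the law produces that trajectory again. Equation \eqref{eq:energy} gives $\Delta v\ge c\beta T-C\delta$. A plan that stays in the slot $\phi$ uses $u^*=-d$. Its fuel, averaged over $\phi$, is $a\beta T/(2\pi)$, so some slot costs no more than this. Choose $a$, and then $c_Z$, small.
\end{proof}

Randomization removes the obstruction in part (b). We use the Exp3 rule \cite{auer} in the following form \cite[Theorem 3.1]{bubeck}. In each of $m$ rounds, $N$ actions have losses in $[0,1]$, which may depend on earlier choices. Only the loss of the chosen action is observed. Then the expected total loss of Exp3 exceeds the expected sum of the losses of any one action by at most $\sqrt{2mN\ln N}$. Applying the rule to blocks of time follows \cite{arora}.

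\begin{theorem}\label{th:random}
Let $\ep\le\rho$ and $\delta=\rho^{1/4}\le c$. There is a randomized causal law that always keeps $|x-y|\le C\delta$ and has the following property. For every disturbance, and every $\rho$-plan that is timed with respect to some slot,
\begin{equation}
\E\,\Delta v\le\Delta v^*+CT\,\delta^{1/4}\sqrt{\ln(1/\delta)} .
\end{equation}
\end{theorem}

\begin{proof}
Take $N=\lceil\delta^{-1/4}\rceil$ equally spaced slots. Divide $[0,t_f]$ into $m=\lceil T\delta^{-3/4}\rceil$ equal blocks. At the start of each block, Exp3 selects a slot, and the reference shifts to it in the time $\theta=\sqrt{4\pi/(\ep W)}$. This is shorter than a block.

The spacecraft follows this reference with the timed law and $\eta=0$. We fix one closed-loop solution, block by block, for each history of choices. The loss of a block is its fuel divided by $UT/m$. The reference has $|\dot x_d|\le\ep W$ and $|x_d-y|\le C\sqrt\ep$. So Proposition \ref{pr:robust} gives $|p|\le C$ and the stated band, for every history.

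One of the $N$ slots is within $\pi/N$ of the plan's slot. Suppose that it is chosen in a block, after any history. The shift costs at most $U\ep\theta\le C\delta$. On the rest of the block, Eq.~\eqref{eq:local} applies with $|\phi_0|\le\pi/N$. The fuel of the block thus exceeds that of the plan by at most $C\delta+C(T/m)(\delta+1/N)$. Summing over the blocks and using the bound for Exp3,
\[
\E\,\Delta v\le\Delta v^*+Cm\delta+CT(\delta+1/N)+UT\sqrt{2N\ln N/m}.
\]
The values of $m$ and $N$ give the result.
\end{proof}

\section{Illustrative Examples}

Both examples use a circular equatorial orbit, in units with $\mu=n=1$. For an acceleration $\ep(a_R,a_T,a_N)$, the Gauss equations on this orbit are
\begin{equation}\label{eq:circ}
\dot n=-3\ep a_T,\qquad
\dot e_x+\mathrm i\,\dot e_y=\ep\,\mathrm e^{\mathrm i\ell}(2a_T-\mathrm i\,a_R),\qquad
\tfrac{d}{dt}(i_x+\mathrm i\,i_y)=\tfrac{\ep}{2}\,\mathrm e^{\mathrm i\ell}a_N .
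\end{equation}
The disturbance is a constant in-plane radiation pressure $S$, plus the sectoral quadrupole of a body spinning at the rate $\omega$. With strength $Q$ and $\psi=2(\ell-\omega t)$,
\[
d_R=S\cos\ell-3Q\cos\psi,\qquad d_T=-S\sin\ell-2Q\sin\psi,\qquad d_N=0 .
\]
We take for $\mathcal U$ the ball of radius $U=10S$, and $Q\le2S$. Then Assumption \ref{as:R} holds near the orbit.

For a pure eccentricity rate $w$ with $|w|\le4U/\pi$,
\begin{equation}\label{eq:L}
\frac{|w|}{2}\le L(y,w)\le\frac{2U}{\pi}\arcsin\frac{\pi|w|}{4U}.
\end{equation}
The lower bound uses $p=w/(2|w|)$, for which $H=0$. For the upper bound, note that $L(y,\langle Bu\rangle)\le\langle|u|\rangle$ for every thrust profile $u(\ell)$. Two antipodal transverse arcs of opposite sign and half-width $\vartheta$ give a pure eccentricity rate of size $4U\sin\vartheta/\pi$, at the cost $2U\vartheta/\pi$.

\subsection{Nonresonant Example}

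Let $\omega$ be irrational. The quadrupole averages to zero, and $\bar f$ is an eccentricity drift of size $3S/2$. By Theorem \ref{th:least}(a) and Eq.~\eqref{eq:L}, the on--off law has
\[
0.75\,S\le\lim_{\ep\to0}\Delta v/T\le0.752\,S,
\]
whatever the value of $Q$. It achieves this without knowing $S$, $Q$, $\omega$ or the direction of the Sun.

Staying exactly on the orbit, as an ideal sliding motion does, costs the mean of $|d|$. Projecting $d$ on the direction of each of its two parts shows that this mean is at least $\max\{S,2Q\}$. For $Q=2S$, exact cancellation costs more than five times as much.

\subsection{Resonant Example}

Let $\omega=3/2$. In the slot $\ell=\phi+t$ we have $\psi=2\phi-t$, and the only secular effect is the eccentricity drift
\[
-\tfrac32\,\mathrm i\,S+\tfrac72\,\mathrm i\,Q\,\mathrm e^{3\mathrm i\phi}.
\]
Hence $\kappa_j=7Q$, and the timing matters. Take $7Q=3S$. By Theorem \ref{th:least}(b), the slot $\phi=\pi/3$ costs at least $3ST/2$ in the limit, while the slot $\phi=0$ costs nothing.

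The timed law in the latter slot is a timed plan with $\rho=C\ep^{1/4}$. With this $\rho$, the randomized law of Theorem \ref{th:random} therefore has $\E\,\Delta v\to0$, although it is never told that a resonance exists.

\section{Conclusions}

For weakly perturbed Keplerian ellipses with a thrust reserve, a closed-form rule with no disturbance model spends, to leading order, no more fuel than a plan with complete foresight that keeps the same timetable in a narrower band. With free timing, the worst-case value of foresight has the order of the phase sensitivity of the secular drift. This sensitivity is zero for static fields, and it vanishes over long windows for nonresonant rotating ones.

The results have limits. They concern ellipses and small $\ep$, and the constants were not evaluated for a particular body. The excess is small compared with the cost of cancelling a disturbance of size $D$, which need not make it small compared with a very cheap plan. For arbitrary disturbances the law uses a wider band than the plan, and we do not claim that the exponents relating the bands are optimal. Finally, the sequence of desired ellipses is prescribed. Choosing that sequence is a separate problem.

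\end{document}
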